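# A Square-Root Barrier for Group Steiner Tree in Multi-Pass Streams

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

MonoGST+ approximates the Group Steiner Tree Problem (GSTP) within $O(\sqrt g)$, for $g$ groups and $n$ vertices, while storing $O(g)$ numbers per vertex. We ask how far this ratio can be improved by algorithms that have such limited memory and scan the edges sequentially. For $g\le\log n/\log\log n$, we prove unconditionally that a ratio of $g^{1/2-\varepsilon}$ requires the product of passes and memory to be $n\cdot2^{\Omega(g^{2\varepsilon})}/g$. We also give an $O(\log^2n)$-pass algorithm with $O(ng\log^3n)$ bits of memory and ratio $O(\sqrt{\min\{g,\log n\}}\log^3g)$. It assumes polynomially bounded integer weights, and its computation time is unrestricted. For polylogarithmically many groups and passes, the best semi-streaming ratio is therefore $\sqrt{\min\{g,\log n\}}$ up to powers of $\log\log n$. For polynomially many groups, given as read-only input, it is $\Theta(\log n/\log\log n)$.

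## 1 INTRODUCTION

An instance of GSTP consists of an edge-weighted undirected graph on $n$ vertices and $g$ vertex sets called groups. A group Steiner tree (GST) is a tree that meets every group, and the task is to find a lightest one.

**Motivation.** Yang, Chen, He, and Cheng [20] obtain an $O(\sqrt g)$ approximation with their algorithm MonoGST+. It stores a few numbers for each vertex-group pair. It obtains its distances from at most $g+n_1$ shortest-path searches, where $n_1$ is the size of the smallest group. They propose both a better ratio and cheaper searches as future work.

Polynomial time alone is no obstacle to a better ratio, since $O(\log^2g)$ is now known [5]. The appeal of MonoGST+, however, is that it keeps little data per vertex and sweeps the graph few times. The multi-pass streaming model measures these two resources. With polylogarithmically many passes and bits per vertex, one can approximate shortest paths within $1+\varepsilon$ [3, 4] and Steiner forests within $2+\varepsilon$ [7]. It is natural to expect that a polylogarithmic ratio in $g$ is possible for GSTP as well.

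**Our Work.** We show that it is not, and that the square root of [20] is the true barrier when groups are few. Consider any randomized algorithm with $p$ passes and $s$ bits of memory, where $ps\le qn$ and $q\ge2$.

- Its ratio is $\Omega\big(\sqrt{\kappa/\log(q\kappa)}\big)$, where $\kappa=\min\{g,\log n/\log\log n\}$ (Theorem 2). This is our main result. It places no restriction on what the algorithm computes from the edges.
- Its ratio is also $\Omega(\log g/\log q)$ (Theorem 1). With $n^{\Omega(1)}$ read-only groups and $n\operatorname{polylog}n$ bits, polylogarithmically many passes thus gain only a constant factor over one pass.
- Our algorithm PassGST nearly matches Theorem 2 for polylogarithmic $g$ (Theorem 3). It enumerates no roots, so its pass and memory bounds do not depend on $n_1$. Its computation time is unrestricted.

**Table 1: Approximation ratios for GSTP.** The streaming rows use the model of Section 2.1.

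| Result | Passes | Memory (bits) | Ratio |
|---|---|---|---|
| MonoGST+ [20] | random access | polynomial | $\Theta(\sqrt g)$ |
| Belgi and Nutov [5] | random access | polynomial | $O(\log^2g)$ |
| Solving on a spanner [9] | 1 | $O(n\log^3n)$ | $O(\log n/\log\log n)$ |
| PassGST (ours) | $O(\log^2n)$ | $O(ng\log^3n)$ | $O(\sqrt{\min\{g,\log n\}}\log^3g)$ |
| Theorem 1 (ours) | any $p$ | $qn/p$ | $\Omega(\log g/\log q)$ |
| Theorem 2 (ours) | any $p$ | $qn/p$ | $\Omega(\sqrt{\kappa/\log(q\kappa)})$ |

## 2 PRELIMINARIES

### 2.1 Notation and Model

The graph $G=\langle V,E,w\rangle$ is simple and connected, with $n\ge16$ vertices. Its weights are positive integers bounded by $W=n^{O(1)}$. The groups $K_1,\dots,K_g$ may overlap, and $2\le g\le n$. We write $\mathrm{OPT}(H)$ for the minimum weight of a GST in a graph $H$, and $\mathrm{OPT}=\mathrm{OPT}(G)$.

A streaming algorithm has free read-only access to $V$ and the groups. It reads the edges $p$ times in an adversarial order and keeps $s$ bits between consecutive edges. Computation is unrestricted. It has ratio $\alpha$ if, with probability at least $2/3$, it outputs a number in $[\mathrm{OPT},\alpha\,\mathrm{OPT}]$. The lower bounds hold for this estimation task, while the algorithm also returns a tree.

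A $\sigma$-spanner is a subgraph that preserves all distances within a factor $\sigma$. One can be built in a single pass [9]. Split the weights into classes $[2^j,2^{j+1})$, and keep an edge unless the kept edges of its class join its endpoints in fewer than $2h$ hops. This gives $\sigma=4h$ with $O(n^{1+1/h})$ edges per class. Solving GSTP on the spanner with $h=\lceil\log n/\log\log n\rceil$ gives the third row of Table 1.

### 2.2 MonoGST+

MonoGST+ tries each root $r$ in the smallest group. It repeatedly picks a vertex $c$ and a nonempty set $S$ of uncovered groups that minimize
$$\frac{\mathrm{dist}(r,c)+\sum_{i\in S}\mathrm{dist}(c,K_i)}{|S|}.$$
It then joins the chosen vertices to $r$ by shortest paths, and attaches the groups one at a time, nearest first. A small example shows that its ratio cannot be improved by a better analysis.

**Proposition 1.** *For $g=k^2+1$, MonoGST+ has ratio at least $k/2$ on a tree with $O(g)$ vertices.*

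*Proof.* Let $K_1=\{r\}$. Join $r$ to a vertex $o$ by an edge of weight $k$, and join $o$ to $a_1,\dots,a_k$ by unit edges. Each of the other $k^2$ groups consists of a private leaf, joined to $r$ by a unit edge, and one $a_j$. Each $a_j$ lies in $k$ groups. Then $\mathrm{OPT}\le2k$.

The choice $c=r$ always has value 1. The choice $c=o$ has value $(k+|S|)/|S|>1$. The choice $c=a_j$ has value at least $(k+1+2\max\{0,|S|-k\})/|S|>1$. So only $r$ and private leaves are chosen. Every group other than $K_1$ is then attached through its leaf, for a total weight of $k^2$. □

### 2.3 Set Disjointness and Bundle Systems

In $t$-party unique disjointness, player $j$ holds a subset of an $N$-element universe. The sets are promised to be either pairwise disjoint, or pairwise disjoint apart from one element common to all. Every randomized blackboard protocol that tells the two cases apart with error at most $1/3$ communicates $\Omega(N/t)$ bits [11].

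A **$(t,L)$-system** is a simple graph with groups, on a vertex set $U$, whose edges are partitioned into *bundles* of $t$ edges each. Call a subgraph *rainbow* if it has at most one edge from each bundle. We require that

1. every bundle contains a GST, and
2. no rainbow tree with at most $L$ edges is a GST.

The following lemma turns such a system into a lower bound.

**Lemma 1.** *Suppose a $(t,L)$-system has $M\ge1$ bundles, at most $g$ groups, and $|U|<n$. Then every streaming algorithm with ratio at most $L/t$ satisfies $ps=\Omega\big(nM/(|U|t^2)\big)$.*

*Proof.* Take $\lfloor(n-1)/|U|\rfloor$ disjoint copies of the system, and let each group be the union of its copies. Duplicate groups to obtain $g$ of them. Add a hub and enough further vertices to reach $n$, all outside the groups. Join the hub to every other vertex with weight $L+1$.

The universe is the set of all $N\ge(n-1)M/(2|U|)$ bundles. Player 1 streams the hub edges, and player $j$ streams the $j$-th edge of each bundle in her set.

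If the sets have a common element, a whole bundle is present, so $\mathrm{OPT}\le t$. Otherwise the unit edges form a rainbow subgraph. Every GST then uses a hub edge or more than $L$ unit edges, so $\mathrm{OPT}>L$. The algorithm distinguishes these cases, and the players simulate it with $O(pts)$ bits. Hence $pts=\Omega(N/t)$. □

## 3 HIGH GIRTH: A BASIC LOWER BOUND

### 3.1 Basic Idea

We use short paths as bundles and arrange them so that the graph looks locally like a tree. A short rainbow path from a vertex $x$ can enter a bundle at only one place, and can advance only one step along it. So *every bundle has a vertex that no short rainbow path from $x$ reaches*. These vertices form the group of $x$.

### 3.2 Construction

Let $D\ge2$ and $|U|\ge(48D)^{2L+2}$. We apply the classical deletion method [8]. Choose each 4-subset of $U$ as a hyperedge independently with probability $2D|U|/\binom{|U|}{4}$.

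A cycle of length $j\ge2$ alternates between $j$ distinct vertices and $j$ distinct hyperedges. A given pair of vertices lies in at most $48D/|U|$ hyperedges in expectation, so the expected number of such cycles is at most $(48D)^j$. Summed over $j\le2L+2$, this is at most $2|U|\le D|U|$. Deleting one hyperedge from each of these cycles leaves, for some outcome, at least $D|U|$ hyperedges.

Replace each remaining hyperedge by a path on its four vertices, and make this path a bundle. Let $R_x$ be the set of vertices reachable from $x$ by a rainbow path with at most $L$ edges. The groups are $K_x=U\setminus R_x$ for $x\in U$.

### 3.3 Analysis

**Lemma 2.** *The construction is a $(3,L)$-system.*

*Proof.* The graph is simple because there are no cycles of length 2. A rainbow tree with at most $L$ edges that contains $x$ lies inside $R_x$, so it misses $K_x$.

It remains to show that no hyperedge $e$ lies inside any $R_x$. The vertex-hyperedge incidence graph has no cycle of length at most $4L+4$. Hence two of its nodes are joined by at most one simple path of length at most $2L+2$.

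Suppose $e$ meets $R_x$. Take a shortest incidence path from $x$ to $e$. It has length at most $2L+1$. Let $u$ be the vertex preceding $e$ on it, and let $y\ne u$ lie in $e\cap R_x$. Extending this path to $y$ gives a simple path, which must be the incidence path of the rainbow path from $x$ to $y$. So $uy$ is an edge of the bundle on $e$. Since $u$ has at most two neighbors in that bundle, $|e\cap R_x|\le3$. □

**Theorem 1.** *Every streaming algorithm for GSTP with $ps\le qn$, where $q\ge2$, has ratio $\Omega(\log g/\log q)$.*

*Proof.* Take $|U|=g-1$ and $D=Cq$ for a large constant $C$. Let $L$ be the largest integer with $(48D)^{2L+2}\le|U|$. If $L<3$, the claimed bound is a constant and is trivial. Otherwise, by Lemmas 1 and 2, ratio $L/3$ requires $ps=\Omega(Dn)$. This exceeds $qn$ when $C$ is large enough. □

## 4 RANDOM LINES: AN IMPROVED LOWER BOUND FOR FEW GROUPS

### 4.1 Basic Idea

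Theorem 1 is only logarithmic in $g$. To reach $\sqrt g$, we place the vertices on a $k$-dimensional torus and force a GST to travel far in every coordinate. A diagonal line does so cheaply, because it moves all coordinates at full speed.

We keep only a sparse random set of lines. A rainbow tree must take a new line at every step, and it has only about $D$ random directions to choose from. *This gives it $\log D$ bits of control per step, which it must share among $k$ coordinates.* It can therefore steer them all at a speed of only about $\sqrt{(\log D)/k}$.

### 4.2 Construction

Let $t=2k$ and $U=\mathbb Z_t^k$. For each coordinate $i$, create the two groups
$$\{x:x_i=0\}\qquad\text{and}\qquad\{x:x_i=t/2\}.$$
For $x\in U$ and $v\in\{-1,1\}^k$, the *line* through $x$ in direction $v$ is the $t$-cycle $x,\,x+v,\,\dots,\,x+(t-1)v$.

An edge $\{x,x+v\}$ determines $v$ up to sign, so it lies on exactly one line. There are $t^{k-1}2^{k-1}$ lines. Keep each one independently with probability $D/2^k$, and use the kept lines as bundles.

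**Running Example.** For $k=2$ and $v=(1,-1)$, one line visits $(0,1),(1,0),(2,3),(3,2)$. These vertices lie in the groups $x_1=0$, $x_2=0$, $x_1=2$, and $x_2=2$, respectively.

### 4.3 Analysis

**Lemma 3.** *There is a constant $k_0$ such that the following holds. Let $k\ge k_0$ and $D\ge1$, and suppose that*
$$a:=\sqrt{\frac{k}{128\ln(4D)}}\ge1 .$$
*Then some outcome is a $(t,\lfloor at\rfloor)$-system with at least $D|U|/(4t)$ bundles.*

*Proof.* The condition $a\ge1$ implies $D\le2^k$, so the sampling is well defined. Along a line, every coordinate takes every value. Hence each line contains a GST. The number of kept lines is binomial with mean $D|U|/(2t)$. By Chebyshev's inequality, it is at least half its mean with probability above $1/2$.

Let $L=\lfloor at\rfloor$. We bound the expected number of rainbow GSTs with at most $L$ edges. A single vertex is not a GST. A tree with $\ell\ge1$ edges is described by a root $x\in U$, one of at most $4^\ell$ ordered rooted shapes, and one of $2^{k\ell}$ assignments of directions to its edges. If the tree is rainbow, its edges lie on $\ell$ distinct lines. It is then present with probability $(D/2^k)^\ell$.

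Fix the root and the shape, and choose the directions uniformly at random. In coordinate $i$, one of $0$ and $t/2$ has circular distance at least $t/4$ from $x_i$. To meet both groups of this coordinate, the signs on some root-to-node path must have a sum of absolute value at least $t/4$. By Hoeffding's inequality and a union bound over the nodes, this has probability at most
$$2L\,e^{-t^2/(32L)}\le2L\,e^{-t/(32a)}.$$
The $k$ coordinates are independent. The expected number of rainbow GSTs is therefore at most
$$t^k\sum_{\ell=1}^L(4D)^\ell\left(2Le^{-t/(32a)}\right)^k\le2\left(2Lt\,e^{-3t/(128a)}\right)^k,\tag{1}$$
where we used $(4D)^L\le e^{at\ln(4D)}=e^{kt/(128a)}$.

Since $a\le\sqrt k$, we have $2Lt\le8k^{5/2}$ and $t/a\ge2\sqrt k$. So (1) is below $1/2$ for large $k$, uniformly in $D$. Some outcome thus has enough lines and no such tree. □

**Theorem 2.** *Let $\kappa=\min\{g,\log n/\log\log n\}$. Every streaming algorithm for GSTP with $ps\le qn$, where $q\ge2$, has ratio $\Omega\big(\sqrt{\kappa/\log(q\kappa)}\big)$.*

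*Proof.* Take $k=\lfloor\kappa/2\rfloor$. There are $2k\le g$ groups, and $|U|\le(\log n)^k\le\sqrt n$. Set $D=Cqt^3$ for a large constant $C$, so that $a=\Theta\big(\sqrt{\kappa/\log(q\kappa)}\big)$.

If $k<k_0$ or $a<1$, the claim is trivial. Otherwise $\lfloor at\rfloor/t\ge a/2$. By Lemmas 1 and 3, ratio $a/2$ then requires $ps=\Omega(nD/t^3)$. This exceeds $qn$ when $C$ is large enough. □

In particular, fix $\varepsilon>0$ and let $g\le\log n/\log\log n$ be sufficiently large. Then ratio $g^{1/2-\varepsilon}$ requires $ps\ge n\cdot2^{\Omega(g^{2\varepsilon})}/g$.

## 5 PassGST: A NEARLY MATCHING ALGORITHM

### 5.1 Basic Idea

We follow the sampling scheme that Assadi, Hoppenworth, and Sundaresan [3] use for shortest paths. Each round stores a sample of the edges and looks for a certificate, with $g$ numbers per vertex, that the sample has no light GST. Edges that contradict the certificate become more likely to be sampled. Eventually some sample has no strong certificate. *The main step is to show that such a sample contains a light GST.*

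### 5.2 Algorithm Design

Let $\mathcal Z$ be the set of maps $z:V\to\{0,\frac1g,\frac2g,\dots,5nW\}^g$ with $z_v(i)=0$ whenever $v\in K_i$. Note that $\log|\mathcal Z|=O(ng\log n)$. Put $\mathrm{val}(z)=\min_v\|z_v\|_1$. We say that $z$ *violates* the edge $uv$ if $\|z_u-z_v\|_1>2w(uv)$.

Set $\sigma=4\lceil\log n\rceil$, $R=\lceil21\sigma\ln n\rceil$, and $N=\lceil4\sigma\ln(nR|\mathcal Z|)\rceil$.

**Algorithm 1: PassGST**

1. Build a $\sigma$-spanner in one pass.
2. For $j=1,\dots,R$:
   - Give each edge the importance $2^b$, where $b$ is the number of maps among $z^1,\dots,z^{j-1}$ that violate it.
   - In one pass, draw $N$ independent edges with probabilities proportional to importance. Let $H_j$ consist of these edges and the spanner.
   - Store a map $z^j\in\mathcal Z$ of maximum value that violates no edge of $H_j$.
   - Compute an optimum GST of $H_j$.
3. Return the lightest GST found.

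Importances are recomputed from the stored maps as edges arrive, and the draws use weighted reservoir sampling. So the algorithm makes $O(\log^2n)$ passes and keeps $O(ng\log^3n)$ bits.

If some vertex lies in every group, the output is optimal. From now on we assume otherwise, so $\mathrm{OPT}\ge1$.

**Lemma 4.** *With probability at least $1-1/n$, some round has $\mathrm{val}(z^j)\le3\,\mathrm{OPT}$.*

*Proof.* Suppose the edges violated by a fixed map carry more than a $1/(4\sigma)$ fraction of the importance. The sample avoids all of them with probability at most $e^{-N/(4\sigma)}$. By a union bound over $\mathcal Z$ and the rounds, with probability at least $1-1/n$ each round multiplies the total importance by at most $1+1/(4\sigma)$. The final total is then at most $n^2e^{R/(4\sigma)}$.

Let $T^*$ be an optimum GST. Every coordinate of a map $z\in\mathcal Z$ vanishes somewhere on $T^*$, so
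$$\mathrm{val}(z)\le\sum_{uv\in T^*}\|z_u-z_v\|_1 .$$
Since $z^j$ violates no spanner edge, $\|z^j_u-z^j_v\|_1\le2\sigma w(uv)$ for every edge $uv$. So if $\mathrm{val}(z^j)>3\,\mathrm{OPT}$, then $z^j$ violates edges of $T^*$ of total weight at least $\mathrm{OPT}/(2\sigma)$.

If this happened in every round, some edge would be violated at least $R/(2\sigma)$ times. That gives $2^{R/(2\sigma)}\le n^2e^{R/(4\sigma)}$, which is false for our $R$. □

### 5.3 From a Missing Certificate to a Random Walk

A *labeling* assigns to each vertex $v$ an index $i$ with $v\notin K_i$. It *cuts* the edges whose endpoints receive different labels. Throughout Sections 5.3 and 5.4, we fix a connected spanning subgraph $H$ and a positive integer $B$ such that
$$\text{no random labeling cuts each edge }e\text{ of }H\text{ with probability at most }\tfrac{w(e)}{2B}.\tag{2}$$

Subdivide each edge $e$ into $w(e)$ unit edges, with the new vertices in no group. The resulting graph $H'$ has $n^{O(1)}$ vertices and the same optimum as $H$. Distances below are taken in $H'$. Put $\tau=4B$.

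**Lemma 5.** *There is a set $X\subseteq V(H')$ and a lazy reversible Markov chain $P$ on $X$, moving along edges of $H'$, with the following property. Let $X_0,X_1,\dots$ be the chain started from its stationary distribution $\pi$. If $h:X\to\mathbb R_{\ge0}$ vanishes on $X\cap K_i$ for some $i$, then*
$$\mathbb E\,h(X_0)\le\tau\,\mathbb E|h(X_0)-h(X_1)|.\tag{3}$$

*Proof.* By (2) and the minimax theorem, there are $c_e\ge0$ such that every labeling cuts edges of total $c$-value more than $C/(2B)$, where $C=\sum_ec_ew(e)$. Give the value $c_e$ to each unit edge that replaces $e$. The edges of $H'$ then have total value $C$, and every labeling of $H'$ cuts more than $C/(2B)$.

Start with $X=V(H')$. For $A\subseteq X$, let $\mathrm{vol}(A)$ be the sum of the $c$-degrees of its vertices in $H'[X]$. While there are an index $i$ and a nonempty $A\subseteq X\setminus K_i$ with
$$c(A,X\setminus A)\le\mathrm{vol}(A)/\tau,$$
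label $A$ with $i$ and delete it from $X$.

Each edge contributes to the volume of a deleted set in only one step, and at most twice in that step. If $X$ became empty, the resulting labeling would cut at most $2C/\tau=C/(2B)$. So the process stops with $X\ne\emptyset$. Every remaining vertex has positive degree, since otherwise it could be deleted.

Let $P$ stay in place with probability $1/2$, and otherwise follow an edge of $H'[X]$ chosen in proportion to $c$. For $A\subseteq X\setminus K_i$,
$$\mathbb E|\mathbf 1_A(X_0)-\mathbf 1_A(X_1)|=\frac{c(A,X\setminus A)}{\mathrm{vol}(X)}\ge\frac{\pi(A)}\tau .$$
Integrating over the level sets of $h$ gives (3). □

From now on, inner products and unsubscripted norms are those of $L^2(\pi)$. Put $\delta=\lceil\tau/g\rceil\le\tau$ and $\Gamma_i=\{x\in X:\mathrm{dist}(x,K_i)<\delta\}$. The next lemma gives a density on $\Gamma_i$ that smoothed functions can barely distinguish from the constant density.

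**Lemma 6.** *For each $i$ there is a function $\rho:X\to[0,3\tau/\delta]$, supported on $\Gamma_i$, such that for all $\xi:X\to\mathbb R$ and $\ell\ge1$,*
$$\left|\langle\rho,(P^\ell\xi)^2\rangle-\|P^\ell\xi\|^2\right|\le\frac{2\tau}{\sqrt\ell}\,\|\xi\|^2.\tag{4}$$

*Proof.* Let $A\subseteq X$ and $\chi=\min\{1,\mathrm{dist}(\cdot,K_i)/\delta\}$, and put $h=\mathbf 1_A\chi$. For adjacent $x,y$ with $\chi(x)\le\chi(y)$,
$$|h(x)-h(y)|\le|\mathbf 1_A(x)-\mathbf 1_A(y)|+\mathbf 1_{A\cap\Gamma_i}(x)/\delta .$$
Also $\mathbf 1_A\le h+\mathbf 1_{A\cap\Gamma_i}$. Applying (3) and $1+2\tau/\delta\le3\tau/\delta$ gives
$$\pi(A)\le\tau\,\mathbb E|\mathbf 1_A(X_0)-\mathbf 1_A(X_1)|+\frac{3\tau}\delta\,\pi(A\cap\Gamma_i).\tag{5}$$

Form a network in which each $x$ supplies $\pi(x)$, each edge $xy$ has capacity $2\tau\pi(x)P(x,y)$, and each $x\in\Gamma_i$ can absorb $3\tau\pi(x)/\delta$. Inequality (5) is its cut condition, so all the supply can be routed. Let $\rho(x)\pi(x)$ be the amount absorbed at $x$. Flow conservation gives, for every function $f$,
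$$|\langle\rho,f\rangle-\langle1,f\rangle|\le\tau\,\mathbb E|f(X_0)-f(X_1)| .$$

Take $f=\eta^2$ with $\eta=P^\ell\xi$. By Cauchy–Schwarz, the right side is at most $2\tau\|\eta\|\big(\mathbb E(\eta(X_0)-\eta(X_1))^2\big)^{1/2}$. The spectrum of $P$ lies in $[0,1]$, and $\lambda^{2\ell}(1-\lambda)\le1/(2\ell)$ on this interval. Hence $\|\eta\|\le\|\xi\|$ and
$$\mathbb E(\eta(X_0)-\eta(X_1))^2=2\langle\xi,P^{2\ell}(I-P)\xi\rangle\le\|\xi\|^2/\ell .\qquad\square$$

### 5.4 From a Random Walk to a GST

Let $J$ be the least integer with $2^J\delta\ge16\tau$. Then $4\le J\le\log(32g)$ and $2^J\delta<32\tau$. Put
$$\ell_j=4^j\delta^2,\qquad Q_j=P^{\ell_1+\dots+\ell_j},\qquad Q=Q_J .$$

We define random trees whose nodes have positions in $X$. A *level-0 tree* at $x$ is a single leaf at $x$. A *level-$j$ tree* at $x$ has a root at $x$ and two children. Their positions are drawn independently from $P^{\ell_j}(x,\cdot)$, and they are the roots of independent level-$(j-1)$ trees.

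**Lemma 7.** *Fix $i$, and let $u(x)$ be the probability that a level-$J$ tree at $x$ has a leaf in $\Gamma_i$. For every $\psi:X\to\mathbb R$,*
$$J\langle u,\psi^2\rangle\ge\|Q\psi\|^2-\|\psi\|^2/8 .$$

*Proof.* Take $\rho$ from Lemma 6. Put $\varphi=Q\psi$, $f=\rho\varphi$, and $\Lambda=\langle\rho,\varphi^2\rangle$. By (4), $\Lambda\ge\|Q\psi\|^2-\|\psi\|^2/8$. So it suffices to prove $J\langle u,\psi^2\rangle\ge\Lambda$.

We have $\|f\|^2\le(3\tau/\delta)\Lambda$. For $\|\xi\|=1$, Cauchy–Schwarz gives
$$\langle\xi,Q_jf\rangle^2=\langle\rho,\varphi\,Q_j\xi\rangle^2\le\Lambda\,\langle\rho,(Q_j\xi)^2\rangle .$$
By (4), it follows that $\|Q_jf\|^2\le\Lambda\big(1+2\tau/(2^j\delta)\big)$.

Let $Y_j$ be the average of $f$ over the leaves of a level-$j$ tree whose root $x$ is drawn from $\pi$. Then $\mathbb E[Y_j\mid x]=Q_jf(x)$. The two subtrees are independent given $x$, and each of their roots has distribution $\pi$. So $\mathbb EY_j^2=\frac12\mathbb EY_{j-1}^2+\frac12\|Q_jf\|^2$, and
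$$\mathbb EY_J^2=2^{-J}\|f\|^2+\sum_{j=1}^J2^{j-J-1}\|Q_jf\|^2\le\Big(\frac3{16}+1+\frac J{16}\Big)\Lambda\le J\Lambda .$$

Finally, $\mathbb E[\psi(x)Y_J]=\langle Q\psi,f\rangle=\Lambda$, and $Y_J=0$ unless some leaf lies in $\Gamma_i$. Cauchy–Schwarz gives $\Lambda^2\le\langle u,\psi^2\rangle\cdot J\Lambda$. □

Now let $b=\lceil8J\ln(2g)\rceil$. Draw a path $x_1,\dots,x_b$ from the stationary chain with kernel $Q$, and attach an independent level-$J$ tree at each of its nodes. Call the whole tree $\mathcal T$.

**Lemma 8.** *With probability at least $1/2$, $\mathcal T$ has a leaf in every $\Gamma_i$.*

*Proof.* Fix $i$, and define the operator $A\xi=(1-u)\,Q\xi$. The probability that no leaf lies in $\Gamma_i$ is $\langle1,A^b1\rangle\le\|A\|^b$.

Let $\|\xi\|=1$ and $\psi=Q\xi$. Then $\|A\xi\|^2\le\|\psi\|^2-\langle u,\psi^2\rangle$. If $\|\psi\|^2\le3/4$, this is at most $3/4$. Otherwise $\|Q\psi\|\ge\langle\xi,Q\psi\rangle=\|\psi\|^2>3/4$, and Lemma 7 gives $\langle u,\psi^2\rangle\ge1/(4J)$.

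In both cases $\|A\xi\|^2\le1-1/(4J)$. So $\|A\|^b\le1/(2g)$, and a union bound over $i$ finishes the proof. □

To bound the cost of $\mathcal T$, we use a standard consequence of the forward-backward martingale decomposition [17, 18].

**Lemma 9.** *Let $\Phi$ be a finite family of functions on $X$, each changing by at most 1 in a step of $P$. Then*
$$\mathbb E\max_{\phi\in\Phi}|\phi(X_\ell)-\phi(X_0)|\le\sqrt{2\ell\ln(2|\Phi|)}+1 .$$

*Proof.* Put
$$M^+_\phi=\sum_{r=0}^{\ell-1}\big(\phi(X_{r+1})-P\phi(X_r)\big),\qquad M^-_\phi=\sum_{r=1}^{\ell}\big(\phi(X_{r-1})-P\phi(X_r)\big).$$
Their difference is $(\phi+P\phi)(X_\ell)-(\phi+P\phi)(X_0)$. Since $|P\phi-\phi|\le1$, we get $|\phi(X_\ell)-\phi(X_0)|\le\frac12(|M^+_\phi|+|M^-_\phi|)+1$.

The terms of $M^+_\phi$ are martingale differences, each conditionally confined to an interval of length 2. So $\mathbb Ee^{\theta M^+_\phi}\le e^{\theta^2\ell/2}$ for all real $\theta$, which gives $\mathbb E\max_\phi|M^+_\phi|\le\sqrt{2\ell\ln(2|\Phi|)}$. By reversibility, the same bound holds for $M^-_\phi$. □

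**Lemma 10.** *Under assumption (2), $\mathrm{OPT}(H)=O(B\sqrt\mu\log^3g)$, where $\mu=\min\{g,\log n\}$.*

*Proof.* For a set $S$ of group indices, let $F_S(x)$ be the least weight of a tree in $H'$ that contains $x$ and meets the groups in $S$. This function is 1-Lipschitz in $x$ and subadditive in $S$. Define
$$d(x,y)=\max_S|F_S(x)-F_S(y)|\le\mathrm{dist}(x,y).$$
Apply Lemma 9 once to the $2^g$ functions $F_S$, and once to the $n^{O(1)}$ functions $\mathrm{dist}(\cdot,v)$ with $v\in X$. The better of the two bounds is $\mathbb E\,d(X_0,X_\ell)=O(\sqrt{\ell\mu})$.

The endpoints of each edge of $\mathcal T$ are distributed as $(X_0,X_\ell)$ for some $\ell$. Along the path, $\ell\le2\ell_J$. In each attached tree, $2^{J-j+1}$ edges have $\ell=\ell_j$. So the total $d$-length $d(\mathcal T)$ satisfies
$$\mathbb E\,d(\mathcal T)=O\big(bJ\,2^J\delta\sqrt\mu\big)=O(B\sqrt\mu\log^3g).$$
By Markov's inequality and Lemma 8, some outcome has at most three times this length and has a leaf $y_i\in\Gamma_i$ for every $i$.

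Root this outcome at $x_1$. For a node $x$, let $S(x)$ be the set of indices $i$ such that $y_i$ lies in the subtree of $x$. At a leaf, $F_{S(x)}(x)\le(\delta-1)|S(x)|$. At any other node, subadditivity gives
$$F_{S(x)}(x)\le\sum_{y\text{ child of }x}F_{S(y)}(x)\le\sum_{y\text{ child of }x}\big(F_{S(y)}(y)+d(x,y)\big).$$
By induction, $\mathrm{OPT}(H')\le d(\mathcal T)+g(\delta-1)\le d(\mathcal T)+\tau$. □

### 5.5 Algorithm Analysis

**Theorem 3.** *In the model of Section 2.1, PassGST uses $O(\log^2n)$ passes and $O(ng\log^3n)$ bits. With probability at least $1-1/n$, it returns a GST of weight $O(\sqrt{\min\{g,\log n\}}\log^3g)\cdot\mathrm{OPT}$.*

*Proof.* Take a round $j$ as in Lemma 4, and let $B=5\,\mathrm{OPT}$. Suppose that (2) fails for $H_j$, and take the corresponding random labeling. Put $z_v(i)=B\Pr[v\text{ has label }i]$. Then $z_v(i)=0$ for $v\in K_i$, $\|z_v\|_1=B$, and $\|z_u-z_v\|_1\le w(uv)$ on $H_j$.

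Round all entries down to multiples of $1/g$. This changes each of these norms by at most 1. The result lies in $\mathcal Z$, violates no edge of $H_j$, and has value at least $B-1>3\,\mathrm{OPT}$. This contradicts the choice of $z^j$. So (2) holds, and Lemma 10 applies to $H_j$. □

Theorems 1–3 and the spanner of Section 2.1 together give the following.

**Corollary 1.** *Consider algorithms in the model of Section 2.1 with $\operatorname{polylog}n$ passes and $n\operatorname{polylog}n$ bits.*

1. *If $g\le\operatorname{polylog}n$, the best ratio is $\sqrt{\min\{g,\log n\}}$, up to a factor $(\log\log n)^{O(1)}$.*
2. *If $g=n^{\Omega(1)}$, every such algorithm has ratio $\Omega(\log n/\log\log n)$, and one pass achieves $O(\log n/\log\log n)$.*

## 6 RELATED WORK

### 6.1 Approximation Algorithms

Garg, Konjevod, and Ravi [10] gave the first polylogarithmic approximation for GSTP. Hajiaghayi and Yun [13] recently reached $O(\log n\log g)$, and Belgi and Nutov [5] reached $O(\log^2g)$. The latter nearly matches the conditional $\log^{2-\varepsilon}g$ hardness of Halperin and Krauthgamer [14]. These results concern running time with random access. *Theorem 2 concerns passes and memory, needs no complexity assumption, and is polynomial in $g$ when groups are few.*

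### 6.2 Streaming Bounds

GSTP inherits the lower bounds for shortest paths [3, 12]. For approximation, the strongest of these excludes constant ratios with $o(\log n/\log\log n)$ semi-streaming passes [3]. Such bounds cannot extend to every polylogarithmic number of passes, because shortest paths then admit a $1+\varepsilon$ approximation [3, 4]. *Our bounds hold for every polylogarithmic number of passes.* We know of no earlier polynomial-in-$g$ lower bound for GSTP in this model.

The use of multiparty disjointness in streaming goes back to Alon, Matias, and Szegedy [1]. Packing edge-disjoint lines so that they create no unintended solutions is in the spirit of Ruzsa and Szemerédi [19]. The outer loop of PassGST, including its use of a spanner, is due to [3], which builds on [2].

### 6.3 Rounding Techniques

Our certificates are scaled fractional labelings in the sense of Kleinberg and Tardos [15]. The second-moment calculation in Lemma 7 follows the analyses of random subtrees in [10, 16]. The $\sqrt{\ell\log n}$ bound on the displacement of a reversible walk is a form of the Varopoulos–Carne estimate [6]. Lemma 9 uses the decomposition of Lyons and Zheng [17], as applied by Naor, Peres, Schramm, and Sheffield [18].

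## 7 CONCLUSION

The $O(\sqrt g)$ analysis of MonoGST+ is tight. For $g\le\log n/\log\log n$, its exponent is also optimal among all streaming algorithms whose passes times memory is $n\cdot2^{g^{o(1)}}$. For larger polylogarithmic $g$, the best semi-streaming ratio levels off near $\sqrt{\log n}$.

These results have three limitations. First, the lower bounds apply to sequential edge access and say nothing about running time with random access. Second, all groups in the hard instances are large, so a query with a small group may admit a better ratio. Third, PassGST solves GSTP exactly on its samples and is not intended as a practical solver. It remains open to determine the semi-streaming ratio when $g$ lies between polylogarithmic and polynomial in $n$.

## REFERENCES

[1] N. Alon, Y. Matias, and M. Szegedy. 1999. The space complexity of approximating the frequency moments. *J. Comput. Syst. Sci.* 58(1).

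[2] S. Assadi. 2024. A simple (1−ε)-approximation semi-streaming algorithm for maximum (weighted) matching. In *SOSA*.

[3] S. Assadi, G. Hoppenworth, and J. Sundaresan. 2025. Better bounds for semi-streaming single-source shortest paths. arXiv:2507.17841.

[4] R. Becker, S. Forster, A. Karrenbauer, and C. Lenzen. 2021. Near-optimal approximate shortest paths and transshipment in distributed and streaming models. *SIAM J. Comput.* 50(3).

[5] A. Belgi and Z. Nutov. 2026. Group Steiner tree and directed submodular orienteering. arXiv:2612.31745.

[6] T. K. Carne. 1985. A transmutation formula for Markov chains. *Bull. Sci. Math.* 109.

[7] C. Coupette, A. Montaseri, and C. Lenzen. 2024. Model-agnostic approximation of constrained forest problems. arXiv:2407.14536.

[8] P. Erdős and A. Hajnal. 1966. On chromatic number of graphs and set-systems. *Acta Math. Acad. Sci. Hungar.* 17.

[9] J. Feigenbaum, S. Kannan, A. McGregor, S. Suri, and J. Zhang. 2005. On graph problems in a semi-streaming model. *Theor. Comput. Sci.* 348.

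[10] N. Garg, G. Konjevod, and R. Ravi. 2000. A polylogarithmic approximation algorithm for the group Steiner tree problem. *J. Algorithms* 37(1).

[11] A. Gronemeier. 2009. Asymptotically optimal lower bounds on the NIH-multi-party information complexity of the AND-function and disjointness. In *STACS*.

[12] V. Guruswami and K. Onak. 2013. Superlinear lower bounds for multipass graph processing. In *CCC*.

[13] M. Hajiaghayi and C. Yun. 2026. Tight approximation bounds for group Steiner tree and directed Steiner tree. arXiv:2612.22610.

[14] E. Halperin and R. Krauthgamer. 2003. Polylogarithmic inapproximability. In *STOC*.

[15] J. Kleinberg and É. Tardos. 2002. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. *J. ACM* 49(5).

[16] R. Lyons. 1992. Random walks, capacity and percolation on trees. *Ann. Probab.* 20(4).

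[17] T. Lyons and W. Zheng. 1988. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* 157–158.

[18] A. Naor, Y. Peres, O. Schramm, and S. Sheffield. 2006. Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. *Duke Math. J.* 134(1).

[19] I. Z. Ruzsa and E. Szemerédi. 1978. Triple systems with no six points carrying three triangles. *Colloq. Math. Soc. János Bolyai* 18.

[20] Y. Yang, S. Chen, Z. He, and G. Cheng. 2026. A practical sublinear approximation for group Steiner tree. *PVLDB* 19(10), 2630–2642.
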